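\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumerate,fullpage,mathtools}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{question*}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example*}{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Regularity of Fully Nonlinear Elliptic PDEs\\ in Spectral Barron Spaces}
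\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that classical solutions of fully nonlinear second-order elliptic equations with data in the spectral Barron space $\CB^s$, $s\ge0$, gain two orders of Barron regularity. The coefficients, the source and the nonlinearity may all be large. For a class of uniformly elliptic equations on $\R^d$, we show that the differential operator is a diffeomorphism from $\CB^{s+2}$ onto $\CB^s$. This class contains the linear equations that Chen, Huang, Yang and Zhou treated under a smallness condition. The analyticity that we require of the nonlinearity cannot be dropped. Applications include partial regularity of viscosity solutions, the Monge--Amp\`ere equation, and approximation by two-layer cosine networks.
\end{abstract}

\section{Introduction}

Grid-based methods for partial differential equations (PDEs) converge at rates that deteriorate as the dimension $d$ grows. Two-layer neural networks such as
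\begin{equation}\label{eq:network}
u_n(x)=\frac1n\sum_{i=1}^n a_i\cos(w_i^\top x+b_i)
\end{equation}
can do better. Barron~\cite{Barron} showed that a function with a suitably integrable Fourier transform is approximated at the rate $n^{-1/2}$ in every dimension. To use this fact for a PDE, one needs a regularity theory in the spectral Barron spaces $\CB^s$, which consist of the functions $g$ with $(1+|\xi|^2)^{s/2}\widehat g\in L^1(\R^d)$.

Such a theory was developed for Schr\"odinger equations in~\cite{LLW,CLLZ}, and for equations with a drift and Hamilton--Jacobi--Bellman equations with constant diffusion in~\cite{FL}. Our starting point is the paper of Chen, Huang, Yang and Zhou~\cite{CHYZ} on the equation
\begin{equation}\label{eq:linear}
-\nabla\cdot(A(x)\nabla u)+b(x)\cdot\nabla u+c(x)u=f\quad\text{on }\R^d .
\end{equation}
They prove that $f\in\CB^s$ implies $u\in\CB^{s+2}$, provided that $A$ is close to a constant matrix in $\CB^{s+1}$, that $b$ and $c$ differ from constants by elements of $\CB^s$, and that $c\ge0$ has a positive limit at infinity.

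All of these equations are linear in $D^2u$. Stochastic control of the diffusion and optimal transport lead to equations that are not.

\begin{question*}
Does the gain of two Barron derivatives persist when the equation is nonlinear in the Hessian and the data are large?
\end{question*}

Schauder theory does not answer this question, because passing from H\"older spaces to Barron spaces costs $d/2$ derivatives. A linear Barron theory does not apply directly either, even one that allows large coefficients. The coefficients of the linearized equation are functions of $D^2u$, and their Barron regularity is what has to be proved.

\subsection*{Our Contribution}
We answer the question for equations
\begin{equation}\label{eq:PDE}
F\big(a(x),u,\nabla u,D^2u\big)=0,
\end{equation}
where the vector-valued function $a$ collects the coefficients and the source. The precise statements are Theorems~\ref{thm:reg} and~\ref{thm:wp}.

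\begin{theorem*}[Informal version]
Let $s\ge0$ and $a\in\CB^s$. Let $F$ be smooth if $s>0$ and real analytic if $s=0$.
\begin{enumerate}[(1)]
\item A viscosity solution of~\eqref{eq:PDE} is of class $\CB^{s+2}$ near every point where it has a second-order Taylor expansion and the equation is elliptic.
\item If this holds everywhere, $u$ vanishes at infinity, and $F$ is analytic, elliptic and strictly increasing in $u$ near the origin, then $u\in\CB^{s+2}$.
\item Under Assumption~\ref{assum}, which contains no smallness condition, the equation with any right-hand side $f\in\CB^s$ has a unique solution in $\CB^{s+2}$, and this solution is a $C^1$ function of $f$.
\end{enumerate}
\end{theorem*}

The linear case of (3) is the main theorem of~\cite{CHYZ} with the smallness condition replaced by uniform ellipticity. In Appendix~\ref{app:sharp} we show that analyticity near the origin is necessary for every $s$, and that analyticity everywhere is necessary for $s=0$. At $s=0$ the data need not be Dini continuous, so even the continuity of $D^2u$ is part of the conclusion. Our constants depend on $d$, and we do not extend the dimension-free estimate of~\cite[Corollary~2.5]{CHYZ}.

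\begin{example*}
Consider the entropy-regularized Bellman equation with controlled diffusion,
\[
u-\log\Big(\frac1K\sum_{j=1}^K\exp\big(A_j(x):D^2u\big)\Big)+b(x)\cdot\nabla u=f\quad\text{on }\R^d .
\]
Let the $A_j$ be uniformly positive definite, and let $A_j$ and $b$ differ from constants by arbitrary elements of $\CB^s$. If $s>0$, then every $f\in\CB^s$ gives a unique solution in $\CB^{s+2}$. The same holds for $s=0$ when the $A_j$ are constant. For integer $s$, networks of the form~\eqref{eq:network} therefore approximate the solution locally in $H^{s+2}$ at the rate $n^{-1/2}$.
\end{example*}

The main new step proves that $D^2u$ has a finite local Barron norm without assuming this beforehand. We measure the $L^2$ distance from $D^2u$ to a fixed ball of the Barron space, at all locations and scales at once. The equation forces the supremum of these distances to be at most half of itself, so it vanishes.

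\subsection*{Related Works}
Ji and Wang~\cite{JW} allow large variable diffusion coefficients in linear parabolic equations. They gain one derivative for $s>2$ and coefficients of order $s+2$, and they solve a semilinear Bellman equation for short times. Choulli, Lu and Takase treat variable leading coefficients~\cite{CLT1} and a semilinear periodic problem~\cite{CLT2} by perturbation. Approximate solutions with controlled Barron norm are constructed in~\cite{CLL,Woj}. Garello and Morando~\cite{GM} study microlocal Fourier--Lebesgue regularity for nonlinear equations, starting from a solution that already lies in a Fourier--Lebesgue algebra. We know of no earlier large-data Barron regularity theorem for equations that are nonlinear in the Hessian.

Several of our tools are classical. Localization and composition in Fourier algebras go back to Wiener and L\'evy; see~\cite{Kahane}. The improvement of flatness and the contact-set argument follow Caffarelli~\cite{Caf89} and Savin~\cite{Savin}, and part (1) above is a Barron analogue of Savin's small perturbation theorem. Absorption by a supremum over interior balls is familiar from Schauder theory~\cite{Simon}. The sharpness statements rest on the theorem of Helson, Kahane, Katznelson and Rudin~\cite{HKKR}.

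\subsection*{Organization of the Paper}
\begin{itemize}
\item Section~\ref{sec:main} contains the statements and an outline of the argument.
\item Section~\ref{sec:proofs} develops local Barron norms and proves the main results.
\item Appendix~\ref{app:compact} proves a compactness lemma for viscosity solutions.
\item Appendix~\ref{app:sharp} contains the counterexamples.
\end{itemize}

\section{Main Results and Outline of the Proof}\label{sec:main}

Fix $d\ge1$ and $s\ge0$. We write $\widehat g(\xi)=(2\pi)^{-d}\int g(x)e^{-ix\cdot\xi}\dd x$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $B_r=B(0,r)$ for the open ball.

\begin{definition}
The space $\CB^s$ consists of the real functions $g$ on $\R^d$ with $\widehat g\in L^1$ and
\[
\|g\|_{\CB^s}\coloneqq2^{s/2}\int_{\R^d}|\widehat g(\xi)|\langle\xi\rangle^s\dd\xi<\infty .
\]
We write $g\in\CB^s_{\loc}(\Omega)$ if $\varphi g\in\CB^s$ for all $\varphi\in C_c^\infty(\Omega)$.
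\end{definition}

With this normalization, taken from~\cite{CHYZ}, $\CB^s$ is a Banach algebra. It is contained in the space $C_0$ of continuous functions vanishing at infinity, and $C_c^\infty$ is dense in it.

Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with $Q:M=\operatorname{tr}(QM)$. Elements of $\mathbb J=\R\times\R^d\times\mathbb S$ are written $U=(z,p,M)$, and $Ju=(u,\nabla u,D^2u)$. The Barron norm of a vector-valued function, and the absolute value of a jet or a coefficient vector, are sums over the entries.

\begin{definition}\label{def:sol}
A function on an open subset of a Euclidean space is \emph{admissible} if it is real analytic when $s=0$, and $C^\infty$ when $s>0$.

Let $F=F(\theta,U)$ be defined on an open set $\CO\subseteq\R^m\times\mathbb J$. It is \emph{elliptic at} $q\in\CO$ if $-F_M(q)$ is positive definite. A continuous function $u$ is a \emph{viscosity solution} of~\eqref{eq:PDE} if the following holds. Whenever $\varphi\in C^2$ touches $u$ locally from above (below) at $x$ and $(a(x),J\varphi(x))\in\CO$, we have $F(a(x),J\varphi(x))\le0$ (respectively $\ge0$).
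\end{definition}

We call $u$ twice differentiable at $x_0$ if $u=P+o(|x-x_0|^2)$ for a polynomial $P$ of degree at most two, and then put $Ju(x_0)=JP(x_0)$.

\begin{theorem}[Regularity]\label{thm:reg}
Let $F$ be admissible on $\CO$, let $\Omega\subseteq\R^d$ be open, and let $u$ be a viscosity solution of~\eqref{eq:PDE} in $\Omega$, where $a\in\CB^s_{\loc}(\Omega)$.
\begin{enumerate}[(1)]
\item Suppose that $u$ is twice differentiable at $x_0$ and that $F$ is elliptic at $(a(x_0),Ju(x_0))\in\CO$. Then $u$ belongs to $\CB^{s+2}_{\loc}$ in a neighborhood of $x_0$.

If $\CO=\CO'\times\mathbb S$ and $F=-A(\theta,z,p):M+H(\theta,z,p)$, it suffices that $u$ be differentiable at $x_0$ and that $A$ be positive definite at $(a,u,\nabla u)(x_0)\in\CO'$.
\item Suppose that $\R^d\setminus\Omega$ is bounded, $a\in\CB^s$, and $u(x)\to0$ as $|x|\to\infty$. Suppose also that $F$ is analytic near $0\in\CO$ and elliptic at $0$, with $F(0)=0$ and $F_z(0)>0$. Then $u$ agrees outside a compact set with an element of $\CB^{s+2}$.
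\end{enumerate}
In particular, if $\Omega=\R^d$, (2) applies, and (1) applies at every point, then $u\in\CB^{s+2}$.
\end{theorem}

\begin{remark}
The theorem covers every $C^2$ solution along which $F$ is elliptic. Indeed, replace $\CO$ by a small ball around $(a(x_0),Ju(x_0))$ on which $F$ decreases in $M$. Then $u$ is a viscosity solution near $x_0$. The same applies near infinity if $Ju\to0$. The differentiability hypothesis cannot be removed, since uniformly elliptic equations with smooth $F$ can have viscosity solutions that are not $C^2$~\cite{NV}.
\end{remark}

For existence and uniqueness we separate the source from the coefficients and consider
\begin{equation}\label{eq:PDEf}
F(a(x),Ju)=f(x)\quad\text{on }\R^d .
\end{equation}

\begin{assumption}\label{assum}\leavevmode
\begin{enumerate}
\item[(H1)] $F$ is admissible on $\R^m\times\mathbb J$ and analytic near $0$, $F(\theta,0)=0$ for all $\theta$, and $a\in\CB^s$.
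\item[(H2)] There are $\lambda,\Lambda,\alpha,R>0$ such that, at every point $(a(x),U)$,
\[
\lambda I\le-F_M\le\Lambda I,\qquad|F_p|\le\Lambda,\qquad\alpha\mathbf 1_{\{|x|\ge R\}}\le F_z\le\Lambda .
\]
Moreover, $|F(a(x),U)-F(a(x'),U)|\le\Lambda|a(x)-a(x')|\,|U|$ for all $x,x',U$.
\item[(H3)] One of the following holds.
\begin{enumerate}[(a)]
\item $s>0$, and $F$ is convex in $M$ or concave in $M$.
\item $F=-A(\theta):M+H(\theta,z,p)$.
\item $F=G(M)+H(\theta,z,p)$, where $G$ is convex or concave and extends holomorphically, with bounded gradient, to a tube $\{|\operatorname{Im}M|<\sigma\}$.
\end{enumerate}
\end{enumerate}
\end{assumption}

The example in the Introduction satisfies (a) when $s>0$. When the $A_j$ are constant it satisfies (c), because $\operatorname{Re}\sum_je^{A_j:M}\ge\frac12\sum_j|e^{A_j:M}|$ on a thin tube.

\begin{theorem}[Well-posedness]\label{thm:wp}
Under Assumption~\ref{assum}, the map $u\mapsto F(a,Ju)$ is a $C^1$ diffeomorphism from $\CB^{s+2}$ onto $\CB^s$. For $f\in\CB^s$, the solution $u^*\in\CB^{s+2}$ of~\eqref{eq:PDEf} is the only viscosity solution in $C_0$, and
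\begin{equation}\label{eq:estimate}
\|u^*\|_{\CB^{s+2}}\le C\|f\|_{\CB^s}.
\end{equation}
Here $C$ depends on $d,s,F,a$, and in a locally bounded way on $f\in\CB^s$. It is independent of $f$ when $F$ is linear in $U$.
\end{theorem}

\begin{remark}[The linear case]\label{rmk:linear}
In~\eqref{eq:linear}, let $A$ be symmetric with $A(x)\ge\lambda I$, and let $c\ge0$. Suppose that $A-A_\infty\in\CB^{s+1}$ and $b-b_\infty,\,c-c_\infty\in\CB^s$ for constants $A_\infty$, $b_\infty$ and $c_\infty>0$. Expanding the divergence gives an equation that satisfies (H1), (H2) and (H3)(b). Thus Theorem~\ref{thm:wp} contains~\cite[Theorem~2.4]{CHYZ}, with no restriction on $\|A-A_\infty\|_{\CB^{s+1}}$.

The constant in that theorem is described as depending on the variable parts of the coefficients only through their norms. Its definition, however, involves the norm of an inverse operator, and Remark~\ref{rmk:constant} shows that it must depend on the coefficients themselves, as ours does.
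\end{remark}

The next two results do not need (H3). The second does not need uniform ellipticity either.

\begin{corollary}\label{cor:partial}
Assume (H1) and (H2), let $f\in\CB^s$, and let $u\in C_0$ be a viscosity solution of~\eqref{eq:PDEf}. There is a compact set $\Sigma$ of measure zero such that $(1-\chi)u\in\CB^{s+2}$ for every $\chi\in C_c^\infty$ that equals $1$ near $\Sigma$.
\end{corollary}

\begin{corollary}\label{cor:MA}
Let $u$ be a strictly convex Alexandrov solution of $\det D^2u=f$ in a convex open set $\Omega$. If $0<f\in\CB^s_{\loc}(\Omega)$ with $s\ge0$, then $u\in\CB^{s+2}_{\loc}(\Omega)$.
\end{corollary}

For $s=0$ this gives $u\in C^2$, which can fail when $f$ is only positive and continuous~\cite{Wang}.

The proof has four steps. After rescaling near a point, the equation becomes $Q:D^2u=N(x,Ju)$, with $Q$ constant and $N$ small.
\begin{enumerate}[Step 1.]
\item If $Ju$ is small in $L^\infty$, then it is small in a local Barron norm (Proposition~\ref{prop:bounded}). This is the distance argument described in the Introduction.
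\item It is enough that $u$ itself be small in $L^\infty$ (Proposition~\ref{prop:flat}).
\item Near infinity, $u$ is exponentially close to a small Barron solution. The local estimates for the difference can then be summed, which completes Theorem~\ref{thm:reg}.
\item Theorem~\ref{thm:wp} follows by a continuity argument. Because of Theorem~\ref{thm:reg}, closedness needs only uniform convergence of the solutions.
\end{enumerate}
Step~2 has a particular difficulty at $s=0$. The usual approximation by quadratic polynomials produces at each scale an error comparable to the oscillation of $a$, and these errors need not be summable. We approximate by exact Barron solutions instead, so that these errors do not arise.

Finally, every $u\in\CB^k$ with $k\in\mathbb N$ admits networks~\eqref{eq:network} with $\|u_n-u\|_{H^k(\Omega)}\le|\Omega|^{1/2}\|u\|_{\CB^k}n^{-1/2}$ on any bounded domain $\Omega$; see~\cite[Proposition~3.1]{FL} and~\cite[Theorem~2.6]{CHYZ}. Together with~\eqref{eq:estimate}, this gives the following.

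\begin{corollary}
Let Assumption~\ref{assum} hold with an integer $s=k\ge0$, and let $f\in\CB^k$. For every bounded domain $\Omega$ and every $n\ge1$, there is a network~\eqref{eq:network} with
\[
\|u_n-u^*\|_{H^{k+2}(\Omega)}\le C|\Omega|^{1/2}\|f\|_{\CB^k}\,n^{-1/2},
\]
where $C$ is the constant in~\eqref{eq:estimate}.
\end{corollary}

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Basic Properties of Local Barron Norms}

For a function $g$ on a ball $B=B(x,r)$, define
\[
[g]_B\coloneqq\inf\big\{\|G\|_{\CB^s}:\ G(y)=g(x+ry)\text{ for }|y|<1\big\}.
\]
The functions with $[g]_B<\infty$ form a Banach algebra that contains the constants, since they are the quotient of $\CB^s$ by a closed ideal. Translations, and dilations $G\mapsto G(t\,\cdot)$ with $0<t\le1$, do not increase the $\CB^s$ norm. Hence
\[
\sup_B|g|\le[g]_B,\qquad[g]_{B'}\le[g]_B\quad\text{for balls }B'\subseteq B .
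\]
When $B$ is a single point $x$, we put $[g]_B=|g(x)|$. For $\varphi\in C_c^\infty(B)$ we have $\|\varphi g\|_{\CB^s}\le C[g]_B$, and therefore
\begin{equation}\label{eq:cutoff}
\|\varphi u\|_{\CB^{s+2}}=2\|(1-\Delta)(\varphi u)\|_{\CB^s}\le C[Ju]_B .
\end{equation}
These constants depend on $\varphi$ and $B$, and are unchanged when both are translated. Note also that $\|Ju\|_{\CB^s}$ is an equivalent norm on $\CB^{s+2}$.

The next two lemmas are versions of classical facts about Fourier algebras~\cite{Kahane}. In their proofs we use the same norms for complex functions.

\begin{lemma}\label{lem:shrink}
If $g\in\CB^s_{\loc}$ near $x_0$, then $[g(x_0+T\,\cdot)-g(x_0)]_{B_1}\to0$ as the matrix $T$ tends to $0$. In particular, $[g-g(x_0)]_{B(x_0,r)}\to0$ as $r\to0$. If $g\in\CB^s$, then $[g]_{B(x,1)}\to0$ as $|x|\to\infty$.
\end{lemma}

\begin{proof}
We may assume $g\in\CB^s$. Take $\chi\in C_c^\infty$ equal to $1$ on $B_1$. The first quantity is at most
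\[
\int|\widehat g(\xi)|\,\big\|\chi(y)(e^{iT^\top\xi\cdot y}-1)\big\|_{\CB^s}\dd\xi .
\]
For $\|T\|\le1$ the norm in the integrand is at most $C\langle\xi\rangle^s$, and for each $\xi$ it tends to $0$ with $T$. Dominated convergence proves the claim. The last statement follows from the density of $C_c^\infty$.
\end{proof}

\begin{lemma}\label{lem:comp}
\begin{enumerate}[(1)]
\item Let $\Phi$ be admissible near $q\in\R^n$. There are $r_q,C_q>0$ such that, for every ball or point $B$ and all $g,h$ with $[g]_B,[h]_B\le r\le r_q$,
\begin{equation}\label{eq:comp}
\big[\Phi(q+g)-\Phi(q+h)-\nabla\Phi(q)\cdot(g-h)\big]_B\le C_q\,r\,[g-h]_B .
\end{equation}
If $\Phi-\Phi(q)$ extends to a holomorphic function bounded by $K$ on the polydisc of radius $\sigma$ about $q$, then $r_q,C_q$ depend only on $n,\sigma,K$, and~\eqref{eq:comp} also holds with $\|\cdot\|_{\CB^s}$ in place of $[\,\cdot\,]_B$.
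\item Let $\Phi$ be admissible on $\R^n$ and analytic near $0$. Then $g\mapsto\Phi(g)-\Phi(0)$ is a $C^1$ map from $(\CB^s)^n$ to $\CB^s$, with derivative $h\mapsto\nabla\Phi(g)\cdot h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The case of a point is Taylor's theorem. For balls, it suffices to show that $g\mapsto\Phi(q+g)-\Phi(q)$ is Lipschitz near $0$. Applying this to $\nabla\Phi$ and integrating along the segment from $h$ to $g$ then gives~\eqref{eq:comp}. For analytic $\Phi$, the Lipschitz bound follows in either algebra from the power series and Cauchy's estimates.

It remains to treat $s>0$ and smooth $\Phi$. We may assume that $q=0$, $\Phi\in C_c^\infty(\R^n)$ and $B=B_1$. We claim that, for some $k$,
\begin{equation}\label{eq:exp}
[e^{i\tau\cdot g}]_{B}\le C\langle\tau\rangle^k\qquad\text{for }\tau\in\R^n\text{ and real }g\text{ with }[g]_B<1 .
\end{equation}
Extend $g$ to $G$ with $\|G\|_{\CB^s}\le1$. Write $G=G_1+G_2$, where $\widehat{G_1}=\widehat G\mathbf 1_{\{|\xi|\le L\}}$ and $L=\langle\tau\rangle^{1/s}$. Then $w=\tau\cdot G_2$ satisfies $\|w\|_{\CB^0}\le1$ and $\|w\|_{\CB^s}\le\langle\tau\rangle$. From $\langle\xi_1+\dots+\xi_j\rangle^s\le j^s\sum_i\langle\xi_i\rangle^s$ we obtain
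\[
\|w^j\|_{\CB^s}\le j^{s+1}\|w\|_{\CB^0}^{j-1}\|w\|_{\CB^s},\qquad\text{and hence}\qquad\|e^{iw}-1\|_{\CB^s}\le C\langle\tau\rangle .
\]
The function $G_1$ is real and $|\partial^\beta G_1|\le L^{|\beta|}$. For a fixed cutoff $\chi$ and an integer $l>s+d$, it follows that
\[
\|\chi e^{i\tau\cdot G_1}\|_{\CB^s}\le C\|\chi e^{i\tau\cdot G_1}\|_{C^l}\le C(\langle\tau\rangle L)^l .
\]
This proves~\eqref{eq:exp}. Integration along a segment gives $[e^{i\tau\cdot g}-e^{i\tau\cdot h}]_B\le C\langle\tau\rangle^{k+1}[g-h]_B$. The Lipschitz bound now follows from $\Phi(g)=\int\widehat\Phi(\tau)e^{i\tau\cdot g}\dd\tau$.

(2) Assume $\Phi(0)=0$. Write $g=g_c+g_\infty$ with $g_c\in C_c^\infty$ and $\|g_\infty\|_{\CB^s}\le r_0/2$. By Lemma~\ref{lem:shrink}, we can cover $\operatorname{supp}g_c$ by finitely many balls $B^i$, with centers $x_i$ and radii at most $1$, such that $[g-g(x_i)]_{B^i}\le r_{g(x_i)}/2$. Take $\varphi_i\in C_c^\infty(B^i)$ with sum $1$ on $\operatorname{supp}g_c$. Then
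\[
\Phi(g+h)=\sum_i\varphi_i\Phi(g+h)+\Big(1-\sum_i\varphi_i\Big)\Phi(g_\infty+h).
\]
By (1), each term lies in $\CB^s$ and is Lipschitz in $h$ when $\|h\|_{\CB^s}$ is small. The same argument applies to $\nabla\Phi-\nabla\Phi(0)$, and integration along segments gives the $C^1$ property.
\end{proof}

From here to the end of Section~\ref{sec:pert}, $Q\in\mathbb S$ satisfies $\lambda I\le Q\le\Lambda I$, and constants depend only on $d,s,\lambda,\Lambda$.

\begin{lemma}\label{lem:potential}
There is a linear operator $\CK$ on $L^2(B_2)$ such that $Q:D^2\CK g=g$ in $B_{3/2}$ and
\[
\|J\CK g\|_{L^2(\R^d)}\le C\|g\|_{L^2(B_2)},\qquad\|J\CK g\|_{\CB^s}\le C[g]_{B_2}.
\]
Moreover, if $[g]_{B_1}<\infty$, there is $w$ with $Q:D^2w=g$ in $B_1$ and $\|Jw\|_{\CB^s}\le C[g]_{B_1}$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the standard fundamental solution of $Q:D^2$, multiplied by a fixed cutoff that equals $1$ on $B_4$. Then $\Gamma\in L^1$ and $Q:D^2\Gamma=\delta_0+\psi$, where $\psi\in C_c^\infty$ vanishes on $B_4$. Hence $|\widehat\Gamma(\xi)|\le C\langle\xi\rangle^{-2}$. Put $\CK g=\Gamma*(\chi g)$, where $\chi\in C_c^\infty(B_2)$ equals $1$ on $B_{3/2}$. This operator has the stated properties. For the last assertion, apply $\CK$ to an extension of $g$ with norm at most $2[g]_{B_1}$.
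\end{proof}

\subsection{Perturbations of a Constant-Coefficient Equation}\label{sec:pert}

A continuous function $N\colon B_1\times\{|U|\le r\}\to\R$ is an \emph{$\eta$-perturbation of radius $r$} if
\begin{equation}\label{eq:pert}
[N(\cdot,g)-N(\cdot,h)]_B\le\eta[g-h]_B\qquad\text{whenever }[g]_B,[h]_B\le r,
\end{equation}
for every ball or point $B$ contained in $B_1$. We study the equation
\begin{equation}\label{eq:model}
Q:D^2u=N(x,Ju).
\end{equation}
A viscosity solution of~\eqref{eq:model} is a continuous $u$ such that $Q:D^2\varphi(x)\ge N(x,J\varphi(x))$ whenever $\varphi$ touches $u$ from above at $x$ and $|J\varphi(x)|\le r$, with the reverse inequality from below. We use the notation
\[
S_\rho(z,p,M)=(\rho^2z,\rho p,M),
\]
so that the jet of $\rho^2v((x-x_0)/\rho)$ is $S_\rho Jv$. For $\rho\le1$, the map $S_\rho$ increases none of our norms.

\begin{proposition}\label{prop:bounded}
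Let $N$ be an $\eta$-perturbation of radius $1$ with $[N(\cdot,0)]_{B_1}\le\eta$. Let $u\in W^{2,\infty}(B_{1/2})$ satisfy~\eqref{eq:model} and $|Ju|\le\eta$ almost everywhere. If $\eta$ is sufficiently small, then $[Ju]_{B_{1/16}}\le C\eta$.
\end{proposition}

\begin{proof}
Write $\|g\|_{2,B}=(|B|^{-1}\int_B|g|^2)^{1/2}$, and call $B(x,r)$ \emph{interior} if $|x|+4r\le1/2$. Fix finitely many points $y_i\in\overline{B_2}$ and functions $\varphi_i\in C_c^\infty(B(y_i,1/2))$ with sum $1$ on $B_2$. If $B=B(x,r)$ is interior, then so are the balls $B^i=B(x+ry_i,r/2)$. Given functions $g_i$ on $B^i$, put $g=\sum_i\varphi_i((\cdot-x)/r)g_i$. On $2B=B(x,2r)$ we have
\begin{equation}\label{eq:glue}
[g]_{2B}\le C_0\max_i[g_i]_{B^i},\qquad\|Ju-g\|_{2,2B}\le C_0\max_i\|Ju-g_i\|_{2,B^i}.
\end{equation}
By scaling, $C_0$ does not depend on $B$. Define
\[
E(B)=\inf\big\{\|Ju-g\|_{2,B}:\ [g]_B\le1/C_0\big\},\qquad E_*=\sup_{B\text{ interior}}E(B).
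\]
The choice $g=0$ shows that $E_*\le\eta$. We prove that $E_*=0$.

Fix an interior ball $B=B(x,r)$ and $\eps>0$. Gluing almost optimal functions on the balls $B^i$ by~\eqref{eq:glue}, we obtain $g$ with
\[
[g]_{2B}\le1,\qquad\|Ju-g\|_{2,2B}\le C_0(E_*+\eps).
\]
For $y\in B_2$, let $n(y)$ and $n'(y)$ be the values of $N(\cdot,Ju)$ and $N(\cdot,g)$ at $x+ry$. Condition~\eqref{eq:pert}, used on $2B$ and at its points, gives
\begin{equation}\label{eq:nn}
[n']_{B_2}\le2\eta,\qquad|n|\le2\eta,\qquad\|n-n'\|_{L^2(B_2)}\le C\eta(E_*+\eps).
\end{equation}
Let $\ell$ be the first-order Taylor polynomial of $u$ at $x$, and put
\[
h(y)=r^{-2}(u-\ell)(x+ry)-\CK n(y).
\]
Then $Q:D^2h=0$ in $B_{3/2}$. Since $|D^2u|\le\eta$, we have $\|h\|_{L^2(B_{3/2})}\le C\eta$. Interior derivative estimates for $h$ therefore give $[Jh]_{B_1}\le C\eta$. Also $[J\ell]_B\le C\eta$. On $B$ we have
\[
Ju(x+ry)=J\ell(x+ry)+S_r\big(Jh+J\CK n\big)(y).
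\]
Define $g'$ on $B$ by the same formula, with $\CK n$ replaced by $\CK n'$ and with $h$ unchanged. Lemma~\ref{lem:potential} and~\eqref{eq:nn} yield
\begin{equation}\label{eq:improved}
[g']_B\le C\eta,\qquad\|Ju-g'\|_{2,B}\le C\eta(E_*+\eps).
\end{equation}
If $C\eta\le\min\{1/C_0,1/2\}$, then $g'$ is a competitor for $E(B)$, and so $E(B)\le(E_*+\eps)/2$. Since $B$ and $\eps$ are arbitrary, $E_*=0$.

Now use~\eqref{eq:improved} on $B=B_{1/8}$ and let $\eps\to0$. We obtain functions $g_j\to Ju$ in $L^2(B)$ with $[g_j]_B\le C\eta$. Take $\chi\in C_c^\infty(B)$ equal to $1$ on $B_{1/16}$. The Fourier transforms of $\chi g_j$ converge pointwise to that of $\chi Ju$. By Fatou's lemma, $\|\chi Ju\|_{\CB^s}\le C\eta$.
\end{proof}

To remove the assumption on the derivatives of $u$, we need exact local solutions and a compactness statement.

\begin{lemma}\label{lem:solve}
Let $N$ be an $\eta$-perturbation of radius $1/2$. Let $\|Jv_0\|_{\CB^s}\le1/4$, and put $e_0=[N(\cdot,Jv_0)-Q:D^2v_0]_{B_1}$. If $\eta$ and $e_0$ are sufficiently small, there is $v\in\CB^{s+2}$ that solves~\eqref{eq:model} in $B_1$ and satisfies $\|J(v-v_0)\|_{\CB^s}\le Ce_0\le1/4$.
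\end{lemma}

\begin{proof}
Given $v_j$, let $e_j$ be the norm of its residual. By Lemma~\ref{lem:potential}, choose $w_j$ with $Q:D^2w_j=N(\cdot,Jv_j)-Q:D^2v_j$ in $B_1$ and $\|Jw_j\|_{\CB^s}\le Ce_j$. Put $v_{j+1}=v_j+w_j$. Then
\[
e_{j+1}=[N(\cdot,Jv_{j+1})-N(\cdot,Jv_j)]_{B_1}\le C\eta e_j\le e_j/2 .
\]
If $2Ce_0\le1/4$, all iterates satisfy $\|Jv_j\|_{\CB^s}\le1/2$, and they converge to the required solution.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $u_n\in C(B_1)$ with $|u_n|\le1$, and let $K_n\to\infty$ and $0<\eps_n\to0$. Suppose that $Q:D^2\varphi(x)\le\eps_n$ (respectively $\ge-\eps_n$) whenever $\varphi$ touches $u_n$ from below (above) at $x$ and $|\nabla\varphi(x)|+|D^2\varphi(x)|\le K_n$. Then a subsequence converges locally uniformly to a solution of $Q:D^2h=0$.
\end{lemma}

Compactness of this kind is due to Savin~\cite{Savin}. Appendix~\ref{app:compact} gives a direct proof of the version stated here.

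\begin{lemma}\label{lem:step}
There are $\rho\in(0,1/2)$ and $\eta_1,C_1>0$ with the following property. Let $N$ be an $\eta_1$-perturbation of radius $1/2$ with $N(\cdot,0)=0$. Let $u$ be a viscosity solution of~\eqref{eq:model} in $B_1$ with $|u|\le t$, where $0<t\le\eta_1$. Then there is a solution $v$ of~\eqref{eq:model} in $B_1$ with
\[
\|Jv\|_{\CB^s}\le C_1t,\qquad\sup_{B_\rho}|u-v|\le\tfrac12\rho^2t .
\]
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty$ equal to $1$ on $B_1$. If $Q:D^2h=0$ and $|h|\le1$ in $B_1$, then the second-order Taylor polynomial $P_h$ at $0$ satisfies
\[
Q:D^2P_h=0,\qquad\|J(\chi P_h)\|_{\CB^s}\le C',\qquad|h-P_h|\le C'|x|^3\quad\text{on }B_{1/2}.
\]
Choose $\rho$ with $C'\rho\le1/4$, and put $C_1=C'+1$.

Suppose that no $\eta_1$ works. Then there are counterexamples $(Q_n,N_n,u_n,t_n)$ with $t_n\le\eta_n\to0$, and we may assume $Q_n\to Q$. Put $\beta_n=\eta_n+|Q_n-Q|$. Since $|N_n(x,U)|\le\eta_n|U|$, the functions $u_n/t_n$ satisfy the hypotheses of Lemma~\ref{lem:compact} for large $n$, with $K_n=\beta_n^{-1/2}$ and $\eps_n=C\beta_n^{1/2}$. Along a subsequence they converge locally uniformly to a function $h$ as above.

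Apply Lemma~\ref{lem:solve} to $(Q_n,N_n)$ with $v_0=t_n\chi P_h$. The residual has norm at most $C\beta_nt_n$. The resulting solutions $v_n$ thus satisfy $v_n/t_n\to\chi P_h$ in $\CB^{s+2}$. For large $n$ they have both required properties, which is a contradiction.
\end{proof}

\begin{proposition}\label{prop:flat}
There is $\eta_0>0$ with the following property. Let $\eta\le\eta_0$, and let $N$ be an $\eta$-perturbation of radius $1$ with $[N(\cdot,0)]_{B_1}\le\eta$. If $u$ is a viscosity solution of~\eqref{eq:model} in $B_1$ with $|u|\le\eta$, then $u\in C^2(B_{1/16})$ and $[Ju]_{B_{1/16}}\le C\eta$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:solve} with $v_0=0$ gives a solution $V_0$ in $B_1$ with $[JV_0]_{B_1}\le C_2\eta$. Fix $x_0\in B_{1/2}$. With $\rho$ from Lemma~\ref{lem:step}, put
\[
r_k=\rho^k/2,\qquad B^k=B(x_0,r_k),\qquad t_k=2^{2-k}(C_2+1)\eta .
\]
We construct classical solutions $V_k$ of~\eqref{eq:model} in $B^k$ such that
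\begin{equation}\label{eq:induction}
\sup_{B^k}|u-V_k|\le t_kr_k^2,\qquad[JV_k]_{B^k}\le C_2\eta+C_1\sum_{j<k}t_j .
\end{equation}
The last bound is at most $C\eta\le1/2$, and $V_0$ satisfies both inequalities.

Given $V_k$, write $x=x_0+r_ky$. The function $r_k^{-2}(u-V_k)(x)$ of $y\in B_1$ is bounded by $t_k$. It is a viscosity solution of~\eqref{eq:model} with $N$ replaced by
\[
N_k(y,U)=N\big(x,JV_k(x)+S_{r_k}U\big)-N\big(x,JV_k(x)\big).
\]
This is an $\eta$-perturbation of radius $1/2$, and $N_k(\cdot,0)=0$. Let $v$ be given by Lemma~\ref{lem:step}. Then $V_{k+1}(x)=V_k(x)+r_k^2v(y)$ solves~\eqref{eq:model} and satisfies~\eqref{eq:induction} at level $k+1$.

For $0<|e|<1/2$, choose $k$ with $r_{k+1}\le|e|<r_k$. By~\eqref{eq:induction},
\[
|u(x_0+e)+u(x_0-e)-2u(x_0)|\le C\eta|e|^2+4t_kr_k^2\le C\eta|e|^2 .
\]
Since $x_0$ is arbitrary, the functions $C\eta|x|^2\pm u$ are convex in $B_{1/2}$. Hence $u\in W^{2,\infty}(B_{1/2})$ with $|D^2u|\le C\eta$, and $|Ju|\le C\eta$ by interpolation. At almost every point $x_1$ the function $u$ is twice differentiable. Testing with its Taylor polynomial plus or minus $\eps|x-x_1|^2$ shows that~\eqref{eq:model} holds at $x_1$. Proposition~\ref{prop:bounded}, with $C\eta$ in place of $\eta$, completes the proof.
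\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

Let $u$ be a viscosity solution of~\eqref{eq:PDE} in $B(x_0,\rho)$, where $\rho\le1$. Given a polynomial $P$, a number $\delta>0$ and a matrix $Q$, write $x=x_0+\rho y$ and define
\begin{equation}\label{eq:zoom}
\widetilde u(y)=\frac{(u-P)(x)}{\delta\rho^2},\qquad N(y,U)=Q:M+\frac1\delta F\big(a(x),JP(x)+\delta S_\rho U\big).
\end{equation}
If the argument of $F$ lies in $\CO$ for $|U|\le1$, then $\widetilde u$ is a viscosity solution of~\eqref{eq:model} in $B_1$.

\begin{lemma}\label{lem:zoom}
Let $F$ be admissible, and let $q\in\CO$ be a zero of $F$ at which $F$ is elliptic. There are $\eps_0,C>0$, depending only on $d,s,F,q$, such that
\[
\delta+\rho+\frac{[(a,JP)-q]_{B(x_0,\rho)}}{\delta}+\frac{\sup_{B(x_0,\rho)}|u-P|}{\delta\rho^2}\le\eps_0
\]
implies $[J(u-P)]_{B(x_0,\rho/16)}\le C\delta$.
\end{lemma}

\begin{proof}
Put $\omega=[(a,JP)-q]_{B(x_0,\rho)}$, and use~\eqref{eq:zoom} with $Q=-F_M(q)$. We have
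\[
Q:M+\nabla_UF(q)\cdot S_\rho U=\rho^2F_z(q)z+\rho F_p(q)\cdot p .
\]
By~\eqref{eq:comp} with $r=\omega+\delta$, the function $N$ is a $C(\omega+\delta+\rho)$-perturbation of radius $1$. Since $F(q)=0$, we also have $[N(\cdot,0)]_{B_1}\le C\omega/\delta$. For small $\eps_0$, Proposition~\ref{prop:flat} applies. The conclusion follows from $J(u-P)(x)=\delta S_\rho J\widetilde u(y)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:reg}}]
(1) Let $P$ be the second-order Taylor polynomial of $u$ at $x_0$, and put $q=(a,JP)(x_0)$. Testing with $P\pm\eps|x-x_0|^2$ gives $F(q)=0$. Take $\delta=\eps_0/2$. By Lemma~\ref{lem:shrink}, the hypothesis of Lemma~\ref{lem:zoom} holds for small $\rho$. The claim follows from~\eqref{eq:cutoff}.

In the quasilinear case, let $P$ be the first-order Taylor polynomial. Put $q'=(a,u,\nabla u)(x_0)$, $Q=A(q')$ and $\delta=\delta'/\rho$. Then~\eqref{eq:zoom} becomes
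\[
N(y,U)=\big(Q-A(\zeta)\big):M+\frac\rho{\delta'}H(\zeta),\qquad\zeta=\big(a,\ P+\delta'\rho z,\ \nabla P+\delta'p\big).
\]
Let $\omega=[(a,P,\nabla P)-q']_{B(x_0,\rho)}$. By Lemma~\ref{lem:comp}, $N$ is a $C(\omega+\delta'+\rho)$-perturbation of radius $1$, and $[N(\cdot,0)]_{B_1}\le C\rho/\delta'$. Fix a small $\delta'$. As $\rho\to0$, both $\omega$ and $\sup|\widetilde u|=\sup_{B(x_0,\rho)}|u-P|/(\delta'\rho)$ tend to $0$. So Proposition~\ref{prop:flat} applies again.

\medskip
(2) Apply Lemma~\ref{lem:zoom} with $q=0$, $P=0$ and $\rho=\eps_0/4$. For every $\delta\le\eps_0/4$, its hypothesis holds when $|x_0|$ is large, by Lemma~\ref{lem:shrink}. Hence $u$ is a classical solution outside a ball, and
\begin{equation}\label{eq:smallinf}
[Ju]_{B(x,\rho/16)}\to0\qquad\text{as }|x|\to\infty .
\end{equation}

The map $(b,v)\mapsto F(b,Jv)$ from $(\CB^s)^m\times\CB^{s+2}$ to $\CB^s$ is given near the origin by a convergent power series. With $Q=-F_M(0)$, its derivative in $v$ at the origin is the Fourier multiplier
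\[
F_z(0)+iF_p(0)\cdot\xi+\xi^\top Q\xi .
\]
The modulus of this symbol is comparable to $\langle\xi\rangle^2$, so the derivative is an isomorphism. Choose $b$ with small norm such that $a-b\in C_c^\infty$. The implicit function theorem gives $v\in\CB^{s+2}$ with $F(b,Jv)=0$.

Outside a large ball, $w=u-v$ solves the linear equation
\[
k(x)\cdot Jw=0,\qquad k=\int_0^1\nabla_UF(a,Jv+tJw)\dd t .
\]
By~\eqref{eq:smallinf} and Lemmas~\ref{lem:shrink} and~\ref{lem:comp},
\begin{equation}\label{eq:kinf}
[k-\nabla_UF(0)]_{B(x,\rho/16)}\to0\qquad\text{as }|x|\to\infty .
\end{equation}
For large $|x|$ this equation is therefore uniformly elliptic, its coefficients are bounded, and its zeroth-order coefficient is at least $F_z(0)/2$. For small $\gamma>0$, the function $e^{-\gamma|x|}$ is a supersolution there. Since $w\to0$, the maximum principle gives $|w(x)|\le Ce^{-\gamma|x|}$.

Rescaled to a ball $B(x_0,\rho')$, the equation for $w$ takes the form~\eqref{eq:model} with
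\[
N(y,U)=Q:M+k(x_0+\rho'y)\cdot S_{\rho'}U .
\]
By~\eqref{eq:kinf}, this is an $\eta_0$-perturbation for a fixed small $\rho'\le\rho/16$ and all large $|x_0|$. The equation is linear, so Proposition~\ref{prop:flat} applies to a suitable multiple of $w$. It gives
\[
[Jw]_{B(x_0,\rho'/16)}\le C\sup_{B(x_0,\rho')}|w|\le Ce^{-\gamma|x_0|}.
\]
Take a partition of unity $\{\varphi(\cdot-x_j)\}$, where $\varphi\in C_c^\infty(B_{\rho'/16})$ and $x_j$ runs over a fine lattice. By~\eqref{eq:cutoff}, the sum of $\varphi(\cdot-x_j)w$ over all large $|x_j|$ converges in $\CB^{s+2}$. It equals $w$ outside a compact set, and adding $v$ proves (2).

For the final assertion, $u$ differs from an element of $\CB^{s+2}$ by a compactly supported element of $\CB^{s+2}_{\loc}(\R^d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wp} and Corollaries~\ref{cor:partial} and~\ref{cor:MA}}

We use the following classical results. In (K1)--(K3), $F$ and $a$ satisfy (H1) and (H2), $f$ is continuous, and $u$ is a viscosity solution of~\eqref{eq:PDEf}.
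\begin{enumerate}
\item[(K1)] $u$ is twice differentiable almost everywhere~\cite[Theorem~3.6]{CCKS}.
\item[(K2)] $u\in C^{1,\gamma}_{\loc}$ for some $\gamma>0$~\cite{Caf89,Swiech}.
\item[(K3)] If $a$ and $f$ are H\"older continuous and $F$ is convex or concave in $M$, then $u\in C^2$. This is~\cite[Theorem~8.1]{CC}, applied after inserting the H\"older functions $u$ and $\nabla u$ into $F$.
\item[(K4)] Let $G$ be convex or concave, with $\lambda I\le-\nabla G\le\Lambda I$. The Dirichlet problem for $G(D^2v)=0$ in a ball $B(x_0,r)$, with continuous boundary values, has a solution that is $C^2$ in the interior. If $G(0)=0$, its second-order Taylor polynomial $P_v$ at $x_0$ satisfies
\[
\sup_{B(x_0,\tau r)}|v-P_v|\le C\tau^{2+\gamma}\sup_{B(x_0,r)}|v|\qquad(0<\tau\le1/2),
\]
where $C,\gamma>0$ depend only on $d,\lambda,\Lambda$. This is the Evans--Krylov theory~\cite[Theorem~6.6 and Chapter~9]{CC}.
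\end{enumerate}

\begin{lemma}\label{lem:viscosity}
Under Assumption~\ref{assum}, every viscosity solution $u\in C_0$ of~\eqref{eq:PDEf} with $f\in\CB^s$ lies in $\CB^{s+2}$.
\end{lemma}

\begin{proof}
Regard~\eqref{eq:PDEf} as an instance of~\eqref{eq:PDE} with data $(a,f)$. Letting $|x|\to\infty$ in (H2) shows that Theorem~\ref{thm:reg}(2) applies. It remains to prove regularity near an arbitrary point $x_0$. In case (a), the data are H\"older continuous, and we use (K3) and Theorem~\ref{thm:reg}(1). In case (b), we use (K2) and the quasilinear part of Theorem~\ref{thm:reg}(1).

In case (c), by (K2), $u$ is a viscosity solution of $G(D^2u)=h$, where $h=f-H(a,u,\nabla u)$ is continuous. Let $\mathcal P$ be the set of polynomials $P$ of degree at most two with $G(D^2P)=h(x_0)$. It is nonempty by uniform ellipticity. Put
\[
e(r)=\inf_{P\in\mathcal P}r^{-2}\sup_{B(x_0,r)}|u-P|,\qquad\mu(r)=\sup_{B(x_0,r)}|h-h(x_0)| .
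\]
Let $v$ solve $G(D^2v)=h(x_0)$ in $B(x_0,r)$ with boundary values $u$. Comparison with $v\pm C\mu(r)(r^2-|x-x_0|^2)$ gives $|u-v|\le Cr^2\mu(r)$. For $P\in\mathcal P$, apply (K4) to $v-P$ and the operator $G(D^2P+\cdot)-h(x_0)$. Since $P_v\in\mathcal P$, we obtain
\[
e(\tau r)\le C\tau^\gamma e(r)+C\tau^{-2}\mu(r).
\]
Fix $\tau$ with $C\tau^\gamma\le1/2$, and put $\rho_k=\tau^k$. Then $e(\rho_k)\to0$, so there are $P_k\in\mathcal P$ with $\sup_{B(x_0,\rho_k)}|u-P_k|=o(\rho_k^2)$.

If $\ell$ is the first-order Taylor polynomial of $u$ at $x_0$, then $\sup_{B(x_0,\rho_k)}|P_k-\ell|=o(\rho_k)$. The equivalence of norms on quadratic polynomials and Lemma~\ref{lem:shrink} give
\[
\omega_k\coloneqq\big[(a,f,P_k,\nabla P_k)-(a,f,u,\nabla u)(x_0)\big]_{B(x_0,\rho_k)}\to0 .
\]
Put $M_k=D^2P_k$, and use~\eqref{eq:zoom} with $P=P_k$, $\rho=\rho_k$ and $Q=-\nabla G(M_k)$. Then $\lambda I\le Q\le\Lambda I$, and
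\begin{align*}
\delta N(y,U)={}&G(M_k+\delta M)-G(M_k)-\delta\nabla G(M_k):M\\
&+H\big(a,P_k+\delta\rho_k^2z,\nabla P_k+\delta\rho_kp\big)-f+h(x_0).
\end{align*}
We do not yet know that the $M_k$ are bounded. However, the tube condition makes the constants in~\eqref{eq:comp} for $G$ independent of the base point. Thus $N$ is a $C(\delta+\rho_k)$-perturbation of radius $1$ with $[N(\cdot,0)]_{B_1}\le C\omega_k/\delta$, where $C$ does not depend on $k$. Fix a small $\delta$, take $k$ large, and apply Proposition~\ref{prop:flat}.
\end{proof}

Let $\mathcal L$ be the convex class of operators $L=-A(x):D^2+b(x)\cdot\nabla+c(x)$ with continuous coefficients such that $\lambda I\le A\le\Lambda I$, $|b|\le\Lambda$ and $\alpha\mathbf 1_{\{|x|\ge R\}}\le c\le\Lambda$.

\begin{lemma}\label{lem:linear}
There is $C$ such that
\begin{equation}\label{eq:max}
\|u\|_{L^\infty}\le C\|Lu\|_{L^\infty}\qquad\text{for all }L\in\mathcal L\text{ and }u\in C^2\cap C_0 .
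\end{equation}
If the coefficients of $L\in\mathcal L$ differ from constants by elements of $\CB^s$, then $L\colon\CB^{s+2}\to\CB^s$ is an isomorphism.
\end{lemma}

\begin{proof}
Choose $\kappa>0$ with $\lambda\kappa^2-\Lambda\kappa\ge1$, and $\psi\in C_c^\infty$ equal to $e^{\kappa(x_1+R)}$ on $B_R$. For a large constant $C'$, the function $W=C'-\psi$ is positive and satisfies $LW\ge1$ for every $L\in\mathcal L$. On $B_R$ this follows from the choice of $\kappa$, and outside $B_R$ it follows from $c\ge\alpha$. If $t>\|Lu\|_{L^\infty}$, then $L(\pm u-tW)<0$, so $\pm u-tW$ has no positive maximum. As $u\in C_0$, we conclude that $|u|\le tW$. This proves~\eqref{eq:max}.

For the second statement, put $L_t=(1-t)(\alpha-\lambda\Delta)+tL\in\mathcal L$. The set of $t\in[0,1]$ for which $L_t$ is an isomorphism is open and contains $0$. Let $t_n\to t$ with $t_n$ in this set. Fix $f\in\CB^s$, and put $u_n=L_{t_n}^{-1}f$.

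The functions $u_n$ are uniformly bounded by~\eqref{eq:max}. They are locally equicontinuous by the Krylov--Safonov interior H\"older estimate~\cite[Corollary~9.24]{GT}. Given $\eps>0$, choose $R'\ge R$ with $|f|\le\alpha\eps$ outside $B_{R'}$. Comparison in this region gives $|u_n|\le\eps+Ce^{-\gamma(|x|-R')}$, with $C,\gamma>0$ independent of $n$.

A subsequence therefore converges uniformly to a viscosity solution $u\in C_0$ of $L_tu=f$. By case (b) of Lemma~\ref{lem:viscosity}, $u\in\CB^{s+2}$. So $L_t$ is onto. It is injective by~\eqref{eq:max}, and hence it is an isomorphism. The set is thus closed, and it contains $1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:wp}}]
By Lemma~\ref{lem:comp}(2), $\Psi(u)=F(a,Ju)$ defines a $C^1$ map from $\CB^{s+2}$ to $\CB^s$. Its derivative at any point lies in $\mathcal L$, with coefficients that differ from constants by elements of $\CB^s$. By Lemma~\ref{lem:linear} and the inverse function theorem, $\Psi$ is a local diffeomorphism. In particular, its range is open.

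For $u,v\in\CB^{s+2}$ we have $\Psi(u)-\Psi(v)=L(u-v)$ for some $L\in\mathcal L$. Hence
\[
\|u-v\|_{L^\infty}\le C\|\Psi(u)-\Psi(v)\|_{L^\infty},
\]
and $\Psi$ is injective. If $\Psi(u_n)\to f$ in $\CB^s$, the same inequality shows that $u_n$ converges in $C_0$. The limit is a viscosity solution of~\eqref{eq:PDEf}, and it lies in $\CB^{s+2}$ by Lemma~\ref{lem:viscosity}. So the range is also closed, and $\Psi$ is onto. Lemma~\ref{lem:viscosity} gives uniqueness among viscosity solutions in $C_0$ as well.

Finally, $\Psi(0)=0$, so~\eqref{eq:estimate} holds with $C=\max_{0\le t\le1}\|D(\Psi^{-1})(tf)\|$. This number is continuous in $f$, and it is constant when $\Psi$ is linear.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:partial}}]
Let $\Sigma$ be the closed set of points near which $u$ is not of class $\CB^{s+2}_{\loc}$. It has measure zero by (K1) and Theorem~\ref{thm:reg}(1). Theorem~\ref{thm:reg}(2) shows that $\Sigma$ is bounded and that $(1-\chi)u\in\CB^{s+2}$.
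\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:MA}}]
We use Caffarelli's normalization of sections~\cite{Caf90}. Fix $x_0\in\Omega$, and subtract an affine function so that $u\ge u(x_0)=0$. By strict convexity, the sections $\{u<t\}$ shrink to $x_0$ as $t\to0$. John's lemma gives invertible matrices $T_t$ such that $\Omega_t=T_t^{-1}(\{u<t\}-x_0)$ lies between concentric balls of radii $1$ and $d$. Necessarily $T_t\to0$. The function
\[
u_t(y)=\big(f(x_0)(\det T_t)^2\big)^{-1/d}\big(u(x_0+T_ty)-t\big)
\]
vanishes on $\partial\Omega_t$ and has its minimum at $0$. It solves $\det D^2u_t=f_t$, where $f_t=f(x_0+T_t\,\cdot)/f(x_0)$ tends to $1$ uniformly on $\Omega_t$.

We recall the standard facts about such normalized solutions; see~\cite{Gut,Fig}. By Alexandrov's maximum principle, a fixed ball about $0$ lies in all $\Omega_t$ with $t$ small. Along a sequence $t\to0$, the $u_t$ converge locally uniformly to the solution $w$ of $\det D^2w=1$ with zero boundary values on a bounded convex domain. This function is smooth in the interior, by the theorem of Pogorelov and Cheng--Yau. Finally, Alexandrov solutions with continuous right-hand side are viscosity solutions. Thus $u_t$ satisfies Definition~\ref{def:sol} for $F=\theta-\det M$ on $\CO=\{M>0\}$, with $a=f_t$.

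Let $P$ be the second-order Taylor polynomial of $w$ at $0$. Then $q=(1,JP(0))$ is a zero of $F$ at which $F$ is elliptic. By Lemma~\ref{lem:shrink}, $[f_t-1]_{B_1}\to0$. For small fixed $\rho$ we therefore have, along the sequence,
\[
[(f_t,JP)-q]_{B_\rho}\le C\rho+o(1),\qquad\sup_{B_\rho}|u_t-P|\le C\rho^3+o(1).
\]
Take $\delta=\eps_0/2$, then $\rho$ small, and then $t$ small. Lemma~\ref{lem:zoom} shows that $u_t$ is of class $\CB^{s+2}_{\loc}$ near $0$. This class is invariant under invertible affine maps, so the same holds for $u$ near $x_0$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:compact}}\label{app:compact}

We use the sliding paraboloids of~\cite{Savin}. Because the limit operator has constant coefficients, the contact sets have almost full measure, and no Harnack iteration is needed.

After a linear change of variables, $Q=I$. By a diagonal argument, it suffices to work in a ball $W$ whose closure lies in the domain. Pass to a subsequence along which the graphs of $u_n$ over $\overline W$ converge in the Hausdorff metric. Let $h^+(x)$ and $h^-(x)$ be the largest and smallest points of the limit set above $x$. These are the upper and lower relaxed limits of $u_n$. By the usual stability argument for viscosity inequalities, $h^+$ is subharmonic and $h^-$ is superharmonic in $W$.

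We show that $h^+=h^-$ almost everywhere. The mean value inequality for the nonnegative subharmonic function $h^+-h^-$ then gives equality everywhere, and hence locally uniform convergence to a harmonic function.

Fix a closed ball $V\subset W$. Take $K\ge1$ so large that the $3K^{-1/2}$-neighborhood $V_K$ of $V$ is compactly contained in $W$. Let $A_n^-$ be the compact set of points that minimize $u_n+\frac K2|\cdot-y|^2$ over $\overline W$ for some $y\in V$. Such a point lies within $2K^{-1/2}$ of $y$, so $A_n^-\subseteq V_K$. We claim that, for large $n$,
\begin{equation}\label{eq:contact}
|A_n^-|\ge(1+\eps_n)^{-d}|V| .
\end{equation}

Suppose first that $u_n$ is semiconcave. At points of $A_n^-$ it is then touched from both sides by paraboloids of bounded opening. So $T(x)=x+K^{-1}\nabla u_n(x)$ is a Lipschitz map from $A_n^-$ onto $V$. At almost every $x\in A_n^-$, the function $u_n$ is twice differentiable, its Hessian $X$ satisfies $X\ge-KI$, and $DT=I+X/K$.

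Let $X'\le X$ be obtained by replacing every eigenvalue larger than $dK$ by $dK$. Test from below with Hessian $X'-\sigma I$ and let $\sigma\downarrow0$. The gradients and Hessians of these test functions are bounded in terms of $d$ and $K$, so for large $n$ we get $\operatorname{tr}X'\le\eps_n<K$. If an eigenvalue had been replaced, we would have $\operatorname{tr}X'\ge dK-(d-1)K=K$. Hence $X'=X$. The arithmetic--geometric mean inequality gives $0\le\det DT\le(1+\eps_n)^d$, and~\eqref{eq:contact} follows from the area formula.

For general $u_n$, apply this argument to the inf-convolutions
\[
\min_{x'\in\overline W}\big(u_n(x')+j|x-x'|^2\big).
\]
They are semiconcave, are bounded by $1$, and converge uniformly to $u_n$ as $j\to\infty$. For large $j$ they inherit on $V_K$ the hypothesis for test functions from below. A point that lies in infinitely many of their contact sets lies in $A_n^-$. This proves~\eqref{eq:contact}.

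Define $A_n^+$ in the same way for $-u_n$. By~\eqref{eq:contact}, the set of $x\in V$ that lie in $A_n^+\cap A_n^-$ for infinitely many $n$ has measure at least $|V|-2|V_K\setminus V|$. For such $x$ and $n$, the two touching paraboloids give
\[
|u_n(x')-u_n(x)|\le K\operatorname{diam}(W)\,|x'-x|\qquad\text{for all }x'\in\overline W .
\]
Since the graphs converge along the whole sequence, this implies $h^+(x)=h^-(x)$. Letting $K\to\infty$ and then exhausting $W$ by balls $V$ completes the proof. \qed

\section{Examples on the Sharpness of the Results}\label{app:sharp}

\begin{proposition}
Let $G\in C^\infty(\R)$ satisfy $G(0)=0$ and $0<\lambda\le G'\le\Lambda$. The equation
\[
G(u-\Delta u)=f\quad\text{on }\R^d
\]
has a solution in $\CB^{s+2}$ for every $f\in\CB^s$ if and only if $G$ is admissible and analytic near $0$.
\end{proposition}

\begin{proof}
Since $1-\Delta$ maps $\CB^{s+2}$ onto $\CB^s$, solvability means that $\Phi=G^{-1}$ maps $\CB^s$ to itself by composition. Sufficiency is therefore Lemma~\ref{lem:comp}(2).

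For necessity we use the following theorem from~\cite{HKKR}. Suppose that $\Phi\colon\R\to\R$ maps the real elements of the Fourier algebra $A(\Gamma)$ of an infinite locally compact abelian group into $A(\Gamma)$. Then $\Phi$ is analytic near $0$, and it is analytic everywhere if $\Gamma$ is not discrete. As $\CB^0$ is the real part of $A(\R^d)$, this settles the case $s=0$.

Let $s>0$, and let $(c_n)\in A(\mathbb Z^d)$ be real. Take $\varphi\in C_c^\infty(B_{1/2})$ with $\varphi(0)=1$, and put $f=\sum_nc_n\varphi(\cdot-n)$. Then $\widehat f$ is the product of $\widehat\varphi$ and a periodic, locally integrable function, so $f\in\CB^s$. Hence $\Phi(f)\in\CB^0$. Periodizing its Fourier transform shows that its restriction $(\Phi(c_n))$ to $\mathbb Z^d$ lies in $A(\mathbb Z^d)$. So $\Phi$, and with it $G$, is analytic near $0$.
\end{proof}

This equation satisfies (H2), and it is convex in the Hessian when $G$ is convex. For $d=1$ it has, for every $f\in\CB^s$, a classical solution with $Ju\to0$ at infinity. Thus the analyticity assumptions of Theorem~\ref{thm:reg} cannot be replaced by smoothness, even for convex, uniformly elliptic equations.

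\begin{remark}\label{rmk:constant}
The constant in~\eqref{eq:estimate} cannot be bounded in terms of the norms of the coefficients, even for~\eqref{eq:linear} under the assumptions of~\cite[Theorem~2.4]{CHYZ}. Take $s=0$, $A=I$, $b=0$ and $c_\eps=1-e^{-\eps^2|x|^2}$. Then $c_\eps\ge0$ and $\|c_\eps-1\|_{\CB^0}=1$ for all $\eps>0$. The function $u_\eps=e^{-\eps|x|^2}$ has $\|u_\eps\|_{\CB^2}\ge2$. On the other hand, the dilation invariance of the $\CB^0$ norm gives
\[
\|-\Delta u_\eps+c_\eps u_\eps\|_{\CB^0}\le2d\eps+\big\|e^{-|x|^2}-e^{-(1+\eps)|x|^2}\big\|_{\CB^0}\to0\qquad\text{as }\eps\to0 .
\]
\end{remark}

\end{document}
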